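\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\IPS}{\widehat{\Theta}}
\newcommand{\TES}{\bar{\Theta}}

\title{Zero Generalization Error Theorem for Random Interpolators\\ via the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
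We give a short proof of the zero generalization error theorem of Yoshida, Ishikawa, and Imaizumi. The theorem concerns real analytic teacher--student models. It says that a random interpolator almost surely reproduces the teacher as soon as the sample size is larger than the codimension of the set of teacher-equivalent parameters. The original proof rests on the irreducible decomposition of real analytic sets. Ours consists of two observations. By Tonelli's theorem, a new sample eliminates almost every wrong parameter that fitted the earlier samples. By the pigeonhole principle, one of the first samples leaves the dimension of the interpolator set unchanged, and then ``almost every'' means the same before and after that sample. Two routine lemmas, on zero sets and on measurability, support the argument and are proved in full. No algebraic geometry or stratification theorem is used.
\end{abstract}

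\section{Introduction}

A parameter that fits all training data exactly is called an \emph{interpolator}. Experiments suggest that parameters chosen at random among those fitting the data can generalize about as well as those found by gradient methods \citep{chiang}. For quantized networks with a narrow teacher, \citet{buzaglo} proved a generalization bound for such random choices.

\citet{yii} obtained an exact result for real analytic models: after an explicit finite number of samples, a random interpolator has generalization error zero. Their proof follows the irreducible components of the interpolator set as samples are added. It invokes the decomposition theorem and the dimension theorem of \citet{wb}, the density of regular points, and {\L}ojasiewicz's structure theorem. The statement itself involves only dimension and volume, which suggests a question:
\begin{center}
\emph{Can the theorem be proved by comparing volumes,\\ without studying the components of the interpolator set?}
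\end{center}

\subsection{Our Result}

We show that it can. The \emph{strong sample complexity} is the first sample size at which a random interpolator has zero generalization error almost surely.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Almost surely,
\[
\text{(Strong sample complexity)}\le\text{(Codimension of the set of true parameters)}+1 .
\]
\end{theorem}

The bound is due to \citet{yii}. The contributions of this paper concern its proof.
\begin{enumerate}
\item We derive the bound from one exchange of integrals and one use of the pigeonhole principle (Appendix \ref{app:main}). We never have to show that a sample lowers a dimension.
\item We show how little analyticity is used. In the input, it ensures that a fixed wrong parameter fails on a random sample. In the parameter, it is needed only to know that the uniform distribution appearing in the statement is well defined and depends measurably on the data.
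\item The proof is self-contained. It assumes only Tonelli's theorem, the identity and implicit function theorems for analytic functions, and the basic properties of Hausdorff measure.
\end{enumerate}

\subsection{Related Works}

\paragraph{Identification from generic samples.}
\citet[Theorem 1]{sontag96} proved that, in an analytic model with $d$ parameters, $d+1$ generic inputs eliminate every wrong parameter; see also \citet{sontag02}. The finite witness theorem of \citet{amir} and the results of \citet{apss} extend this principle. These works bound the dimension of an incidence set of parameters and input tuples and then project it, using the dimension theory of semianalytic or subanalytic sets. Our argument has no incidence set and needs no theorem on fibers or projections. We keep from \citet{yii} the idea of adding one sample at a time. \citet{ggu} also proceed in this way for algebraic varieties, again through irreducible components.

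\paragraph{Origins of the tools.}
Exchanging a random unknown with a random measurement by Fubini's theorem is a standard step in almost sure recovery \citep{abdkr,bgs}. For counting measure, our first step reduces to the observation that one generic input eliminates countably many wrong parameters \citep[Proposition 4.1]{sontag26}. Lemma \ref{lem:zero} is classical. Its proof takes a nonvanishing derivative of least order, as in \citet{mityagin} and \citet[Lemma B.1]{bck}. What is new here, to our knowledge, is to apply the exchange to the uniform distribution on the interpolator set, at a step where the dimension does not change.

\subsection{Notation}

A \emph{submanifold} is a nonempty embedded real analytic submanifold, without boundary, of a Euclidean space. As in \citet{yii}, $\dim A$ is the largest dimension of a submanifold contained in $A$; we put $\dim\varnothing=-\infty$. Clearly $A\subset B$ implies $\dim A\le\dim B$. We write $\mH^s$ for $s$-dimensional Hausdorff measure and $\mH^s|_A$ for its restriction to $A$. On an $r$-dimensional submanifold $M$, the measure $\mH^r$ is ordinary volume (counting measure if $r=0$). It is $\sigma$-finite and positive on nonempty open subsets of $M$, and $\mH^s(M)=0$ exactly when $s>r$.

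\section{Preliminaries}

\subsection{Regression Problem with Teacher-Student Setting}

We recall the setting of \citet{yii}.

\paragraph{Data generating process.}
The inputs $x_1,x_2,\dots$ are independent with law $\mD$ on an $m$-dimensional real analytic manifold $\mX\subset\R^m$. A fixed teacher gives the labels $y_i=f^*(x_i;\theta^*)$, which lie in a Euclidean space.

\paragraph{Regression problem.}
The student $f(x;\theta)$ has its parameter in a compact $d_\Theta$-dimensional real analytic manifold $\Theta\subset\R^{d_\Theta}$. Boundary and corners are allowed, so $\Theta$ is a countable union of submanifolds: its interior and its faces. Arbitrary compact sets are treated in Section \ref{sec:general}. The loss at one input, the training error, and the generalization error are
\[
g(x,\theta):=\tfrac12\|f(x;\theta)-f^*(x;\theta^*)\|^2,\qquad
L_n(\theta):=\frac1n\sum_{i=1}^n g(x_i,\theta),\qquad
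L(\theta):=\E_{x\sim\mD}[g(x,\theta)].
\]
We set $L_0:=0$.

\subsection{Real Analytic Function}

\begin{assumption}[Analytic models]\label{as:analytic}
There are a connected open set $V\supset\mX$ and an open set $U\supset\Theta$ such that $f(x;\theta)$ is real analytic in $x\in V$ and in $\theta\in U$, and $f^*(x;\theta^*)$ is real analytic in $x\in V$.
\end{assumption}

Analyticity in $x$ and in $\theta$ separately is enough. The function $g$ is then separately continuous, and hence Borel.

Connectedness is left implicit by \citet{yii}, who use it when they apply the identity theorem. The theorem is false without it. Take $\mD$ uniform on $\mX=(0,1)\cup(2,3)$, $\Theta=[-1,1]$, and $f^*=0$. Let $f(x;\theta)$ be $0$ on $(0,1)$ and $\theta$ on $(2,3)$. The claimed bound would be $2$. But with probability $1/4$ both $x_1$ and $x_2$ lie in $(0,1)$, and then every $\theta$ interpolates, whereas $L(\theta)=\theta^2/4$.

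\section{Interpolator and Teacher-Equivalent Set}

\subsection{Predictor with Random Interpolator}

For $n\ge0$, the \emph{interpolating parameter set} (IPS), its dimension, and its volume measure are
\[
\IPS_n:=\{\theta\in\Theta\mid L_n(\theta)=0\},\qquad
d_n:=\dim\IPS_n,\qquad
\mu_n:=\mH^{d_n}|_{\IPS_n}.
\]
The IPS is nonempty under Assumption \ref{as:real} below. The measure $\mu_n$ is what \citet{yii} call the Lebesgue measure, or after normalization the uniform distribution, on $\IPS_n$. Corollary \ref{cor:basic} confirms that it is nonzero and $\sigma$-finite.

A \emph{random interpolator} $\widehat\theta_n$ is drawn from any probability measure $\Pr(\cdot\mid\IPS_n)$ that is absolutely continuous with respect to $\mu_n$. Only the null sets of $\mu_n$ matter, so we do not normalize it.

\subsection{Teacher-Equivalent Set (TES)}

The \emph{teacher-equivalent set} and its dimension are
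\[
\TES:=\{\theta\in\Theta\mid g(x,\theta)=0\text{ for all }x\in\mX\},\qquad d_{\TES}:=\dim\TES .
\]
We call the parameters outside $\TES$ \emph{wrong}. The set $\TES$ is closed, $L$ vanishes on it, and
\begin{equation}\label{eq:nested}
\Theta=\IPS_0\supset\IPS_1\supset\IPS_2\supset\cdots\supset\TES .
\end{equation}

\begin{assumption}[Realizability]\label{as:real}
$\TES\neq\varnothing$.
\end{assumption}

\section{Generalization Error Analysis}

\subsection{Main Theorem}

\begin{definition}[Strong sample complexity]
$k:=\min\{n\in\N\mid \Pr(L(\widehat\theta_n)=0\mid\IPS_n)=1\}$.
\end{definition}

This is the quantity written $k(\IPS_n)$ by \citet{yii}.

\begin{assumption}[Data distribution]\label{as:data}
$\mD$ is absolutely continuous with respect to Lebesgue measure on $\mX$.
\end{assumption}

\begin{theorem}[\citealp{yii}, Theorem 2]\label{thm:main}
Under Assumptions \ref{as:analytic}--\ref{as:data}, with probability $1$ over the inputs,
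\[
k\le d_\Theta-d_{\TES}+1 .
\]
More precisely, with probability $1$, every $n\ge d_\Theta-d_{\TES}+1$ satisfies $\mu_n=\mH^{d_{\TES}}|_{\TES}$ and $\Pr(L(\widehat\theta_n)=0\mid\IPS_n)=1$.
\end{theorem}

The complete proof is in Appendix \ref{app:main}.

\subsection{Analysis for General Parameter Sets}\label{sec:general}

The next statement is not used for Theorem \ref{thm:main}. It shows that the same exchange of integrals also gives the intermediate dimension bound of \citet{yii}, with no regularity of $\Theta$. We prove it in Appendix \ref{app:general}.

\begin{proposition}[Size of the set of wrong interpolators]\label{prop:general}
Let $\Theta\subset\R^{d_\Theta}$ be any compact set, and let Assumptions \ref{as:analytic} and \ref{as:data} hold. With probability $1$,
\[
\mH^s(\IPS_n\setminus\TES)=0\qquad\text{for all } n\ge0 \text{ and all } s\ge0 \text{ with } s>d_\Theta-n .
\]
\end{proposition}

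If $\TES\ne\varnothing$ and $n\ge d_\Theta-d_{\TES}+1$, we may take $s=d_n\ge d_{\TES}$. So the bound on $k$ holds for every compact $\Theta$.

\subsection{Proof Outline of Theorem \ref{thm:main} with the Pigeonhole Principle}

Each fixed wrong parameter fails on $x_{n+1}$ almost surely. Exchanging the two quantifiers, we find that almost surely $\mu_n$-almost every wrong parameter fails on $x_{n+1}$. Thus the wrong part of $\IPS_{n+1}$ is null for $\mu_n$.

The theorem needs it to be null for $\mu_{n+1}$. This is automatic when $d_{n+1}=d_n$, because $\mu_{n+1}$ is then a restriction of $\mu_n$. The integers $d_n$ start at $d_\Theta$, never increase, and stay at least $d_{\TES}$. Hence one of the first $d_\Theta-d_{\TES}+1$ samples leaves the dimension unchanged.

\section{Conclusion}

Almost surely, each sample either lowers the dimension of the interpolator set or leaves a set in which almost every parameter is teacher-equivalent. The first alternative can occur at most $d_\Theta-d_{\TES}$ times. This proves the zero generalization error theorem and accounts for both terms of its bound.

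\appendix

\section{Basic Facts on Zero Sets}\label{app:basic}

\subsection{Volume}

\begin{lemma}\label{lem:zero}
The zero set of a real analytic function $h$ on a submanifold $M$ is a countable union of submanifolds.
\end{lemma}

\begin{proof}
We use induction on $r=\dim M$. If $r=0$, then $M$ is countable. If $r\ge1$, we cover $M$ by countably many connected charts, and so may assume that $M$ is a connected open subset of $\R^r$. The case $h\equiv0$ is trivial. Otherwise, by the identity theorem, some partial derivative of $h$ is nonzero at any given zero $p$. Taking one of least order shows that $p$ lies in one of the countably many sets
\[
M_{\alpha,i}:=\{q\in M\mid \partial^\alpha h(q)=0,\ \partial_i\partial^\alpha h(q)\neq0\},\qquad \alpha\in\mathbb{Z}_{\ge0}^r,\quad 1\le i\le r .
\]
By the implicit function theorem, each nonempty $M_{\alpha,i}$ is a submanifold of dimension $r-1$. Apply the induction hypothesis to the restriction of $h$ to each of them.
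\end{proof}

\begin{corollary}\label{cor:basic}
Let Assumptions \ref{as:analytic} and \ref{as:data} hold.
\begin{enumerate}
\item[(a)] If $\theta\in U$ and $g(\cdot,\theta)$ is not identically zero, then $\mD\{x\mid g(x,\theta)=0\}=0$.
\item[(b)] Let $S\subset U$ be a countable union of submanifolds, and let $A=\{\theta\in S\mid L_n(\theta)=0\}$ be nonempty. Then $\mH^{\dim A}|_A$ is $\sigma$-finite, and $\mH^s(A)=0$ exactly when $s>\dim A$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Lemma \ref{lem:zero}, the zero set of $g(\cdot,\theta)$ in $V$ is a countable union of submanifolds. Since $V$ is connected, the identity theorem shows that none of them is open in $\R^m$. So each is Lebesgue null, and hence $\mD$-null.

(b) By Lemma \ref{lem:zero}, $A$ is a countable union of submanifolds. By the definition of $\dim A$, they all have dimension at most $\dim A$, and $A$ contains a submanifold of exactly that dimension.
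\end{proof}

\subsection{Measurability}

\begin{lemma}\label{lem:borel}
Let $S\subset U$ be a countable union of compact sets, and let $s\ge0$. The tuples $(x_1,\dots,x_n)$ for which $\mH^s\{\theta\in S\mid L_n(\theta)=0\}=0$ form a Borel set.
\end{lemma}

\begin{proof}
We may assume that $S$ is compact. The compact set $\{\theta\in S\mid L_n(\theta)=0\}$ is $\mH^s$-null if and only if, for every integer $j\ge1$, it lies in a finite (possibly empty) union $O$ of open balls with rational centers and rational radii $r_i$ such that $\sum_i r_i^s<1/j$. There are countably many such $O$. Since $S\setminus O$ is compact, lying in $O$ is equivalent to $\inf_{\theta\in S\setminus O}L_n(\theta)>0$. This infimum of continuous functions of $(x_1,\dots,x_n)$ is upper semicontinuous, and hence Borel.
\end{proof}

Taking $S=\Theta$ and using Corollary \ref{cor:basic}(b), we see that $d_n$ is a Borel function of the inputs. It has finitely many values, so taking $S=\Theta\setminus\TES$ shows that the event \eqref{eq:null} below is Borel.

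\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: A new sample eliminates almost every wrong interpolator.}
Fix $n\ge0$ and $x_1,\dots,x_n$. This fixes $\mu_n$, which is $\sigma$-finite by Corollary \ref{cor:basic}(b). Tonelli's theorem and Corollary \ref{cor:basic}(a) give
\[
\int_{\mX}\mu_n(\IPS_{n+1}\setminus\TES)\,d\mD(x_{n+1})
=\int_{\IPS_n\setminus\TES}\mD\{x\mid g(x,\theta)=0\}\,d\mu_n(\theta)=0 .
\]
The inputs are independent, so with probability $1$ we have, for all $n\ge0$ simultaneously,
\begin{equation}\label{eq:null}
\mH^{d_n}(\IPS_{n+1}\setminus\TES)=0 .
\end{equation}
Fix an input sequence with this property. The rest of the proof is deterministic.

\medskip
\noindent\textbf{Step 2: Some sample leaves the dimension unchanged.}
Let $c:=d_\Theta-d_{\TES}$. By \eqref{eq:nested},
\[
d_\Theta=d_0\ge d_1\ge\cdots\ge d_{c+1}\ge d_{\TES}.
\]
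These $c+2$ integers $d_0,\dots,d_{c+1}$ take at most $c+1$ values, so $d_{j-1}=d_j$ for some $1\le j\le c+1$. Now \eqref{eq:null} with $n=j-1$ reads
\[
\mu_j(\IPS_j\setminus\TES)=0 .
\]
By absolute continuity, $\Pr(\widehat\theta_j\in\TES\mid\IPS_j)=1$. Since $L$ vanishes on $\TES$, we conclude that $k\le j\le c+1$, which is the claimed bound.

\medskip
\noindent\textbf{Step 3: The conclusion persists for larger samples.}
Take a submanifold $M\subset\IPS_j$ of dimension $d_j$. The set $M\setminus\TES$ is open in $M$ and has volume zero, so it is empty. Hence $d_j\le d_{\TES}$. For every $n\ge j$, \eqref{eq:nested} now gives $d_n=d_j=d_{\TES}$ and shows that $\IPS_n\setminus\TES$ is $\mH^{d_{\TES}}$-null. Therefore $\mu_n=\mH^{d_{\TES}}|_{\TES}$ and $\Pr(L(\widehat\theta_n)=0\mid\IPS_n)=1$.
\end{proof}

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

\begin{proof}
The set $W:=\{\theta\in U\mid g(x,\theta)\ne0\text{ for some }x\in\mX\}$ is open. Put
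\[
B_n:=\{\theta\in W\mid L_n(\theta)=0\}\supset\IPS_n\setminus\TES,\qquad b_n:=\dim B_n .
\]
Corollary \ref{cor:basic}(b) and Lemma \ref{lem:borel} apply with $S=W$. In particular, $b_n$ is a Borel function of the inputs.

Fix $x_1,\dots,x_n$ with $B_n\ne\varnothing$. The computation of Step 1, with $\mH^{b_n}|_{B_n}$ in place of $\mu_n$, gives $\mH^{b_n}(B_{n+1})=0$ for $\mD$-almost every $x_{n+1}$. For such $x_{n+1}$ we have $b_{n+1}\le b_n-1$. Since $b_0\le d_\Theta$, it follows that almost surely every $B_n$ is empty or has dimension at most $d_\Theta-n$. Corollary \ref{cor:basic}(b) then gives $\mH^s(B_n)=0$ for all $s\ge0$ with $s>d_\Theta-n$.
\end{proof}

\end{document}
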